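# TFCA: THE MINIMAX COST OF FILTERED STATIONARITY IN PRIVATE FEDERATED LEARNING WITHOUT BOUNDED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private federated optimizers can damp noise by passing their updates through a fixed filter $P$. The recent analysis of LSSCA bounds the filtered stationarity measure $\mathbb E\|\nabla f\|_P^2$ by $\mathcal O(T^{-1/2})$, but it holds the noise level fixed and assumes that no gradient is ever clipped. We determine what is achievable in this measure at a fixed total privacy budget. We assume only smooth client objectives and a bounded central moment of the gradients within each client, so gradient norms and client heterogeneity may be unbounded. Our method, TFCA, reaches error $\mathcal O(\alpha^2)$ with $N$ clients once $N\epsilon^2\gtrsim\Gamma(\alpha)\log(1/\delta)$, where $\Gamma$ is an explicit sum over the spectrum of $P$. In high dimension, every interactive protocol with an $(\epsilon,\delta)$-private transcript needs $N\epsilon^2\gtrsim\Gamma(\alpha)$. Under bounded variance, the effective dimension is $\operatorname{tr}P$, $\operatorname{tr}P^2$ or $\operatorname{tr}P^3$, depending on the target accuracy. The filtered problem can be polynomially harder than the Euclidean problems on its eigenspaces.

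## INTRODUCTION

In federated learning (FL), clients with different data train one model by exchanging updates with a server. Control variates compensate for the differences between clients (Karimireddy et al., 2020), and differential privacy (DP) limits what the updates disclose about a record (Noble et al., 2022). LSSCA (Anonymous, 2027) adds the filter $P_q=UU^\top+q(I-UU^\top)$, where $U$ has $r$ orthonormal columns and $0<q\le1$. Its main theorem states that $\mathbb E\|\nabla f(x^R)\|_{P_q}^2=\mathcal O(T^{-1/2})$, where $\|g\|_P^2=g^\top Pg$. The constants involve $d_q=\operatorname{tr}P_q$ and $\widetilde d_q=\operatorname{tr}P_q^2$.

**Motivation: A Fixed-Noise Bound Does Not Price the Filter.** That theorem has three limitations. It requires all per-record gradients to stay below the clipping threshold, which also bounds heterogeneity. Its privacy cost grows with $T$. Finally, an upper bound cannot show whether the traces in it belong to the problem or to the proof. We therefore ask:

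*At a fixed privacy budget and without a gradient bound, how small can the filtered gradient be made, and how does the answer depend on the filter?*

**Our Idea: Price Each Eigenspace.** Consider an eigenspace of $P$ with eigenvalue $q_b$ and dimension $d_b$. Filtered accuracy $\alpha$ requires Euclidean accuracy $\alpha_b=\alpha/\sqrt{q_b}$ there. Let $s_b$ be the sensitivity of a client's gradient estimate when it is trimmed to have bias of order $\alpha_b$. One private estimate then costs $d_bs_b^2/\alpha_b^2$ units of the total budget $N\epsilon^2$. For smoothness $\beta$ and initial gap $F_0$, we show that the full cost is

$$\Gamma(\alpha)=\sum_b\Gamma_b,\qquad \Gamma_b=(1+J_b)\frac{d_bs_b^2}{\alpha_b^2},\qquad J_b=\frac{\beta F_0}{\max\{\alpha_b^2,\ \alpha s_b\}}.\tag{1}$$

The factor $J_b$ counts the fresh estimates that must be paid for. Its second branch contains $\alpha$ rather than $\alpha_b$, because motion in the top eigenspace makes the estimates in the other eigenspaces stale.

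**Our Contributions.**

- **A fixed-budget guarantee without inactive clipping.** TFCA attains (1) with no bound on gradients or heterogeneity and no smoothness of individual losses (Theorems 1 and 2). When gradients are bounded and the budget grows linearly in $T$, it improves $T^{-1/2}$ to $T^{-2/3}$.
- **A matching lower bound for all interactive protocols.** For $P_q$ in high dimension, (1) is optimal up to one factor $\log(1/\delta)$, for every moment order $p\in[2,\infty]$ (Theorem 3).
- **The dependence on the filter.** We identify the regimes in which each of $\operatorname{tr}P$, $\operatorname{tr}P^2$ and $\operatorname{tr}P^3$ governs the rate. A reference subspace of logarithmic rank can raise the cost of its complement by a factor $q^{-1/2}$.

## Related Work

With $n$ records per client and bounded gradients, noisy gradient methods reach a squared Euclidean gradient norm of order $\sqrt d/(n\sqrt N\epsilon)$ (Li et al., 2022). If every individual loss is also smooth, privatizing gradient differences improves this to its $4/3$ power (Lowy et al., 2023). Tran & Cutkosky (2022), Arora et al. (2023) and Murata & Suzuki (2023) obtain the analogous rate with a trusted curator, and Lowy et al. (2024) improve it in low dimension. The lower bound of Lowy et al. (2023) has the order of a single mean estimation and applies to compositional protocols.

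Khah et al. (2025) analyze single-node clipped DP-SGD under a central moment condition and prove convergence to a neighborhood. Islamov et al. (2025; 2026) remove gradient bounds in FL through error feedback. They assume sub-Gaussian noise, and their bounds depend on the initial client gradients. They also protect a client's whole update, which is stronger than record-level privacy, so their rates are not directly comparable with ours.

Several of our tools are borrowed. The trimmed mean and its test are variants of FriendlyCore (Tsfadia et al., 2022) and of its combination with AboveThreshold by Asi & Liu (2023). The control recursion is that of STORM (Cutkosky & Orabona, 2019), applied to whole clients. The lower bound draws on chain constructions (Carmon et al., 2020), direct sums of information (Bar-Yossef et al., 2004), and the planting of a second solution (Raz & Wigderson, 1992). It also uses max-information (Rogers et al., 2016) and score-based information bounds (Barnes et al., 2020; Cai et al., 2021; 2024).

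**Summary and Gap.** These works do not determine the optimal non-convex rate under client smoothness and bounded variance alone. They also give no lower bound that reflects the spectrum of a filter. We address both questions.

## A Filtered Federated Framework without Gradient Bounds

Client $i\in[N]$ holds a dataset $D_i$. For a loss $\ell$ that is differentiable in $x\in\mathbb R^d$, the objective is

$$f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(x)=\frac1{|D_i|}\sum_{z\in D_i}\ell(x;z).$$

We write $\operatorname{clip}_C$ for projection onto the centered Euclidean ball of radius $C$. All hidden constants are universal.

### Filtering and Centered Trimming

**Filters.** Let $P=\sum_{b=1}^Bq_bE_b$ with $1=q_1\ge\dots\ge q_B>0$. The *blocks* $E_b$ are orthogonal projectors of ranks $d_b$ that sum to $I$. The filter $P_q$ has $B=2$. Rounding eigenvalues to powers of two brings any positive definite $P$ of norm one to this form, with $B\le1+\log_2(1/\lambda_{\min}(P))$, and changes $\|\cdot\|_P^2$ by at most a factor of two.

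**Radii.** Let $\varsigma$ bound the $p$-th central moment, as in Assumption 2 below. The quantities in (1) are

$$\alpha_b=\frac{\alpha}{\sqrt{q_b}},\qquad C_b=\varsigma\min\Big\{n^{1/p},\ \max\{1,(\varsigma/\alpha_b)^{1/(p-1)}\}\Big\},\qquad s_b=\frac{C_b}{n}.\tag{2}$$

For $p=\infty$ this means $C_b=\varsigma$.

**Centered trimming.** Let $\mu$ be the empirical distribution of a client's gradients at a point. For a radius $C$, define

$$\omega(g)=\big(2\mu\{g':\|g'-g\|\le4C\}-1\big)_+,\qquad W=\int\omega\,d\mu,\qquad \widehat g=\frac1W\int g\,\omega(g)\,d\mu(g),\tag{3}$$

with $\widehat g=0$ if $W=0$. The weights depend only on differences between gradients. This is why the size of $\nabla f_i$ never enters our bounds.

### The TFCA Algorithm

TFCA stands for trimmed filtered controlled averaging. Call block $b$ *direct* if $q_bs_b\le\alpha$, and *tracked* otherwise. Put $\gamma_{b,t}=\alpha/s_b$ if $b$ is tracked and $t\ge1$, and put $\gamma_{b,t}=1$ in all other cases. Let $\overline{\rm Lap}(a)$ denote a fresh Laplace variable of scale $a$, clipped to $[-1/8,1/8]$.

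**Algorithm 1: TFCA**

**Initialize:** $T=\lceil\beta F_0/\alpha^2\rceil$, $T_0=1$, and $T_t=T$ for $t\ge1$. Set $x^{-1}=x^0$ and $c_b^{-1}=0$. Client $i$ privately draws $\vartheta_i=\overline{\rm Lap}(16/(n\epsilon))$.

**For** epochs $t=0,\dots,T-1$:

1. The server samples $S$ clients uniformly per round until every client has been sampled. Each client receives $x^t$ and answers once.
2. For each $b$, client $i$ computes $(W_{i,b},\widehat g_{i,b})$ from (3) at $x^t$ with radius $C_b$. If $W_{i,b}+\overline{\rm Lap}(32/(n\epsilon))<1/2+\vartheta_i$ for some $b$, it sends $\bot$, and the protocol stops with output $x^0$.
3. Otherwise the client uploads the single vector $\sum_bm_{i,b}^t$, where
$$m_{i,b}^t=E_b\Big[\gamma_{b,t}\widehat g_{i,b}+(1-\gamma_{b,t})\operatorname{clip}_{\beta\|x^t-x^{t-1}\|}\big(\nabla f_i(x^t)-\nabla f_i(x^{t-1})\big)+\xi_{i,b}^t\Big],$$
$$\xi_{i,b}^t\sim\mathcal N\Big(0,\frac{BT_t}{\rho}\tau_{b,t}^2I\Big),\qquad \tau_{b,t}=256\gamma_{b,t}s_b+2(1-\gamma_{b,t})\beta\|x^t-x^{t-1}\|.$$
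4. The server sets $c_b^t=(1-\gamma_{b,t})c_b^{t-1}+\frac1N\sum_im_{i,b}^t$ and $x^{t+1}=x^t-\frac1{2\beta}P\sum_bc_b^t$.

**Output:** $x^R$, with $R$ uniform on $\{0,\dots,T-1\}$.

## Differential Privacy Bounds

We use the same neighboring relation as Anonymous (2027), and we likewise protect the whole transcript.

**Definition 1 (Protocol).** *In a protocol, the server and the clients exchange finitely many messages in an adaptively chosen order, using independent private randomness. Each message has a density with respect to a data-independent measure. The transcript $\Pi$ consists of all messages and the server's randomness, and it determines the output $\widehat x$.*

**Definition 2 (Record-level DP).** *Two collections of datasets, all of size at least $n$, are neighbors if they differ by adding or removing one record. A protocol is $(\epsilon,\delta)$-DP if $\Pr[\Pi\in O]\le e^\epsilon\Pr[\Pi'\in O]+\delta$ for the transcripts of any two neighbors and every event $O$.*

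**Lemma 1 (Standard mechanisms).** *(a) (Mironov, 2017.) Two Gaussians with covariance $\sigma^2I$ and means at distance $\tau$ have order-$\lambda$ Rényi divergence $\lambda\tau^2/(2\sigma^2)$. Such bounds add under adaptive composition. A bound of $\lambda\rho$ for all $\lambda>1$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

*(b) (AboveThreshold; Dwork & Roth, 2014.) For queries of sensitivity $\tau$, perturb a threshold by ${\rm Lap}(2\tau/\epsilon)$ and each query by ${\rm Lap}(4\tau/\epsilon)$. The index of the first crossing is $(\epsilon,0)$-DP.*

**Theorem 1 (Privacy).** *Let $\epsilon\le1$, $\delta\le1/2$, $\rho=\epsilon^2/(25\log(2/\delta))$ and $n\ge256\log(12BT/\delta)/\epsilon$. Then TFCA is $(\epsilon,\delta)$-DP.*

Theorem 1 holds on all datasets, including those that violate the assumptions below. All proofs are in the appendices.

## Convergence Analysis

An *instance* is a collection with $n\le|D_i|\le2n$ that satisfies two assumptions.

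**Assumption 1 (Client smoothness).** *Each $\nabla f_i$ is $\beta$-Lipschitz, and $f(x^0)-\inf f\le F_0$.*

**Assumption 2 (Central moment).** *For some $p\in[2,\infty]$ and all $i$ and $x$,*
$$\Big(|D_i|^{-1}\sum_{z\in D_i}\|\nabla\ell(x;z)-\nabla f_i(x)\|^p\Big)^{1/p}\le\varsigma.$$

The case $p=2$ is the variance assumption of LSSCA. Its additional gradient bound $C$ gives the case $p=\infty$ with $\varsigma=2C$.

**Theorem 2 (Non-convex convergence of TFCA).** *There is a universal constant $A_0$ such that, if $\alpha^2\le\beta F_0$ and $N\rho\ge A_0B\,\Gamma(\alpha)$, then on every instance TFCA never stops early and*
$$\mathbb E\|\nabla f(x^R)\|_P^2\le(4B+5)\alpha^2.$$
*The expected number of rounds is $\mathcal O\big(\frac NS\log(eN)\,\beta F_0/\alpha^2\big)$.*

**Theorem 3 (Lower bound).** *There is a universal constant $A_1$ with the following property. Let $N\ge2$, $n\ge1$, $\epsilon\le1$, $\Lambda=\log(Nnd/\epsilon)$ and $\delta\le e^{-4\Lambda}/A_1$. Let $b$ be a block such that*
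$$J_b\ge A_1,\qquad d_b\ge A_1J_b\Lambda,\qquad d_1\ge A_1\Lambda.\tag{4}$$
*Then there is a loss for which any $(\epsilon,\delta)$-DP protocol with $\mathbb E\|\nabla f(\widehat x)\|_P^2\le\alpha^2$ on all instances has*
$$N\epsilon^2\ge\Gamma_b/A_1.$$
*For $p=\infty$, this remains true for instances whose per-record gradients have norm at most $\varsigma+\sqrt{\beta F_0}$.*

Rescaling $\alpha$ by a constant changes $\Gamma$ by at most a constant factor. Hence, for $P_q$, the two theorems match up to $\mathcal O(\log(1/\delta))$ whenever Theorem 1 applies and the block with the larger $\Gamma_b$ satisfies (4). For general filters they match up to a further polynomial in $B$. The last sentence of Theorem 3 extends the match to the bounded-gradient class of LSSCA when $C\ge2\sqrt{\beta F_0}$.

**Corollary 1 (Explicit rates).** *With a suitable $\alpha$, the following hold.*

*(a) If all per-record gradients have norm at most $C$, then*
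$$\mathbb E\|\nabla f(x^R)\|_{P_q}^2\lesssim\min\Bigg\{\frac Cn\sqrt{\frac{\beta F_0\widetilde d_q}{N\rho}},\ \Big(\frac{\beta F_0C\,d_q}{nN\rho}\Big)^{2/3}\Bigg\}+\frac{C^2d_q}{n^2N\rho}.$$

*(b) If $p=2$, $V:=\varsigma^2/n\le\beta F_0$ and $X:=d\beta F_0/(N\rho)$, then*
$$\mathbb E\|\nabla f(x^R)\|^2\lesssim\min\Big\{X^{2/3}V^{1/3},\ X^{1/3}V^{2/3}+\sqrt{XV/n}\Big\}.$$

**Effect of the spectrum.** For $p=2$ and $J_b\ge1$, an eigenvalue $q$ contributes the following amount to $\Gamma/(\beta F_0)$, up to a factor of two.

| Accuracy range | Contribution | Governing trace |
|---|---|---|
| $\alpha^2\ge q\varsigma^2$ | $q^2V/(n\alpha^4)$ | $\operatorname{tr}P^2$ |
| $qV\le\alpha^2\le q\varsigma^2$ | $q^3V^2/\alpha^6$ | $\operatorname{tr}P^3$ |
| $q^2V\le\alpha^2\le qV$ | $q^2V/\alpha^4$ | $\operatorname{tr}P^2$ |
| $\alpha^2\le q^2V$ | $q\sqrt V/\alpha^3$ | $\operatorname{tr}P$ |

**Coupling between eigenspaces.** Take $P_q$ with $r=\lceil A_1\Lambda\rceil$ in the last regime, with $F_0$ and $d$ large. Measure cost in units of $\beta F_0\sqrt V/\alpha^3$ and ignore logarithms. By Theorem 2, accuracy $\alpha$ on $\operatorname{span}(U)$ alone costs $r$, and accuracy $\alpha/\sqrt q$ on the whole space alone costs $q^{3/2}d$. By Theorem 3, reaching both accuracies at one point costs $qd$. No rescaled Euclidean lower bound can give this conclusion.

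## Conclusion

Filtered stationarity can be reached privately under client smoothness and bounded variance alone. In high dimension its cost is the spectral sum (1). The factor $\log(1/\delta)$, the low-dimensional case, and the best round complexity at optimal privacy cost remain open here.

## REFERENCES

Anonymous. LSSCA: A unified privacy-preserving federated learning framework for fine-tuning. Under review, ICLR, 2027.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi and D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. arXiv:2311.03797, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

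L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy. *Annals of Statistics*, 2021.

T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, and E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682, 2025.

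R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, and E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472, 2026.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

S. V. Khah, S. Chezhegov, S. Farahmand, S. Horváth, and E. Gorbunov. Differentially private Clipped-SGD: High-probability convergence with arbitrary clipping level. arXiv:2507.23512, 2025.

Z. Li, H. Zhao, B. Li, and Y. Chi. SoteriaFL: A unified framework for private federated learning with communication compression. *NeurIPS*, 2022.

A. Lowy, A. Ghafelebashi, and M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.

A. Lowy, J. Ullman, and S. J. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.

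I. Mironov. Rényi differential privacy. *CSF*, 2017.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. arXiv:2302.03884, 2023.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

M. Noble, A. Bellet, and A. Dieuleveut. Differentially private federated learning on heterogeneous data. *AISTATS*, 2022.

R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. *JACM*, 1992.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

H. Tran and A. Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.

E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

## NON-CONVEX CONVERGENCE OF TFCA

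### AUXILIARY LEMMAS

**Lemma 2 (Trimming bias).** *On every instance and at every $x$, $W_{i,b}\ge3/4$ and $\|\widehat g_{i,b}-\nabla f_i(x)\|\le\frac43\alpha_b$.*

*Proof.* Write $C=C_b\ge\varsigma$. Let $g,g'\sim\mu$ be independent, at distances $u,u'$ from the mean $\bar g$. Since $1-\omega(g)\le2\Pr_{g'}[\|g-g'\|>4C]$ and $\mathbb E\|g-g'\|^2\le2\varsigma^2$, Markov's inequality gives $1-W\le1/4$.

If $C=\varsigma n^{1/p}$, then $u\le\varsigma(2n)^{1/p}\le2C$ for every record. All weights equal one, so $\widehat g=\bar g$.

Otherwise $p<\infty$ and $\varsigma^p/C^{p-1}\le\alpha_b$. We have $\widehat g-\bar g=W^{-1}\mathbb E[(\omega(g)-1)(g-\bar g)]$. By symmetry,
$$\|\widehat g-\bar g\|\le\tfrac83\mathbb E\big[u\,\mathbf 1\{u+u'>4C\}\big]=\tfrac43\mathbb E\big[(u+u')\mathbf 1\{u+u'>4C\}\big]\le\frac43\frac{(2\varsigma)^p}{(4C)^{p-1}}\le\tfrac43\alpha_b.\qquad\square$$

In particular, the test in Step 2 never fails on an instance. By Assumption 1, the clipping in Step 3 does not change its argument.

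**Lemma 3 (Server-direction decomposition).** *Under the hypotheses of Theorem 2, $\sum_bc_b^t=\nabla f(x^t)+e^t+\zeta^t$, where $\mathbb E[\zeta^t\mid x^t,e^t]=0$. With $\mathcal L=\beta^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2$,*
$$\mathbb E\|P\zeta^t\|^2=\mathcal O(\alpha^2/A_0),\qquad \sum_{t<T}\mathbb E\|e^t\|_P^2\le4BT\alpha^2+\mathcal O(1/A_0)(T\alpha^2+\mathcal L).$$

*Proof.* Let $\bar\xi_b^t=N^{-1}\sum_iE_b\xi_{i,b}^t$, and let $\eta_b^t$ be the average trimming bias projected by $E_b$. Then $\|\eta_b^t\|\le\frac43\alpha_b$ and
$$\mathbb E\|\bar\xi_b^t\|^2=\frac{Bd_bT_t}{N\rho}\,\mathbb E\tau_{b,t}^2.$$
Step 4 gives
$$c_b^t-E_b\nabla f(x^t)=(1-\gamma_{b,t})\big(c_b^{t-1}-E_b\nabla f(x^{t-1})\big)+\gamma_{b,t}\eta_b^t+\bar\xi_b^t.$$
All second moments are finite by induction. Because $\gamma_{b,0}=1$, the left side is a convex combination of biases plus a noise term. Let $\zeta^t$ collect the noise terms of the direct blocks, and let $e^t$ collect everything else. Note that $T\le2\beta F_0/\alpha^2$.

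In a direct block the noise term is $\bar\xi_b^t$, which is independent of $(x^t,e^t)$. Here $q_bT\le2J_b$, so
$$\mathbb E\|P\bar\xi_b^t\|^2\lesssim\frac{Bq_b^2d_bTs_b^2}{N\rho}\lesssim\frac{B\Gamma_b}{N\rho}\alpha^2.$$
Summing over these blocks proves the first bound.

In a tracked block, with $\gamma=\alpha/s_b$, the noise term is $M_b^t=\sum_{k\le t}(1-\gamma)^{t-k}\bar\xi_b^k$. Its summands are martingale differences, so
$$\begin{aligned}q_b\sum_{t<T}\mathbb E\|M_b^t\|^2&\le q_b\Big(T\,\mathbb E\|\bar\xi_b^0\|^2+\frac1\gamma\sum_{1\le k<T}\mathbb E\|\bar\xi_b^k\|^2\Big)\\&\lesssim\frac{Bq_bd_b}{N\rho}\Big(Ts_b^2+\gamma T^2s_b^2+\frac T\gamma\mathcal L\Big)\lesssim\frac{B\Gamma_b}{N\rho}(T\alpha^2+\mathcal L).\end{aligned}$$
The last step uses $T/\gamma=\gamma Ts_b^2/\alpha^2$ and $\gamma T\le2J_b$.

The biases of all blocks together have squared $P$-norm at most $\frac{16}9B\alpha^2$. The second bound now follows from $\|a+a'\|_P^2\le2\|a\|_P^2+2\|a'\|_P^2$. $\square$

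### PROOF OF THEOREM 2

Put $g^t=\nabla f(x^t)$ and $h^t=g^t+e^t$. Since $P^2\preceq P$,
$$4\beta^2\,\mathbb E\|x^{t+1}-x^t\|^2\le\mathbb E\|h^t\|_P^2+\mathbb E\|P\zeta^t\|^2.\tag{5}$$

**One-epoch descent.** Smoothness, (5), and the identity $2g^\top Ph=\|g\|_P^2+\|h\|_P^2-\|h-g\|_P^2$ give
$$4\beta\,\mathbb E[f(x^{t+1})-f(x^t)]\le\mathbb E\big[-\|g^t\|_P^2-\tfrac12\|h^t\|_P^2+\|e^t\|_P^2+\tfrac12\|P\zeta^t\|^2\big].$$

**Summation.** Let $\mathcal H=\sum_t\mathbb E\|h^t\|_P^2$. Lemma 3 and (5) yield
$$\sum_{t<T}\mathbb E\|g^t\|_P^2+\tfrac12\mathcal H\le4\beta F_0+4BT\alpha^2+\mathcal O(1/A_0)(T\alpha^2+\mathcal H).$$
Choose $A_0$ so that the last coefficient is at most $1/2$. Divide by $T$ and use $\beta F_0\le T\alpha^2$.

**Rounds.** An epoch lasts more than $k$ rounds with probability at most $N(1-S/N)^k$. Its expected length is therefore at most $1+\frac NS\log(eN)$. $\square$

### RATES

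*Proof of Corollary 1.* If the chosen $\alpha^2$ exceeds $\beta F_0$, then $T=1$ and the output is $x^0$. This suffices, since $\|\nabla f(x^0)\|^2\le2\beta F_0$.

For (a), every $s_b$ equals $s=2C/n$, and
$$\Gamma\le d_qs^2/\alpha^2+\beta F_0\min\{\widetilde d_qs^2/\alpha^4,\ d_qs/\alpha^3\}.$$

For (b), take $P=I$. Then $J_1\ge1$, and $\Gamma/(d\beta F_0)$ has order

- $\sqrt V/\alpha^3$ when $\alpha^2\le V$;
- $V^2/\alpha^6$ when $V\le\alpha^2\le nV$;
- $V/(n\alpha^4)$ when $\alpha^2\ge nV$.

In each case, solve $A_0B\Gamma\le N\rho$ for $\alpha$. $\square$

### SCOPE AND INTERPRETATION

**The algorithm covered.** Theorem 2 concerns TFCA, which uses full local gradients and takes one model step per epoch. It makes no claim about LSSCA under active clipping. Theorem 3 applies to both methods, but not to protocols with secure aggregation or a trusted curator.

**Comparison at a growing budget.** If gradients are bounded by $C$, one may replace (3) by the ordinary clipped mean, whose sensitivity is at most $2C/n$, and omit the test. The transcript then has Rényi cost $\lambda\rho$ for every $n$ and $\rho$, and the proof of Theorem 2 is unchanged. At fixed noise, the Rényi cost accounted for LSSCA is linear in its number of rounds $T'$. With $\rho\propto T'$, Corollary 1(a) gives error $\mathcal O(T'^{-2/3})$.

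## LOWER BOUND FOR FILTERED STATIONARITY

We build a function with $J\asymp J_b$ stages, each consisting of two cells. A stationary point must display a hidden label in every stage. Finding that label requires the transcript to carry $\Omega(d_b)$ information about a key, while privacy limits the total information about all keys.

### ASSUMPTIONS AND NOTATION

Symbols introduced below are local to this appendix. Fix the block $b$, write $q=q_b$, and take $x^0=0$. We use two consequences of Definitions 1 and 2.

- Replacing a record amounts to an addition followed by a removal. The protocol is therefore $(2\epsilon,4\delta)$-DP under replacement.
- Grouping message densities by sender, the transcript density has the product form $\prod_ip_i(\pi;D_i)$ with respect to a data-independent measure.

We use the following functions, in any dimension.

- $\psi(v)$ is a smooth radial bump. It equals $1$ for $\|v\|\le1/8$ and $0$ for $\|v\|\ge1/4$, and its radial derivative is negative in between.
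- $H$ is the Huber function with $H(0)=0$ and $\nabla H=\operatorname{clip}_4$.
- $\varrho(v)=\tau(\|v\|)v/\|v\|$, where $\tau$ is smooth, is the identity on $[0,4]$, is constant on $[5,\infty)$, and satisfies $0\le\tau'\le1$. Put $\varrho_q(v)=q^{-1/2}\varrho(\sqrt q\,v)$.
- $\sigma$ is nondecreasing with Lipschitz derivative. It equals $z_+^2$ for $z\le2$ and is constant for $z\ge3$.
- $\omega:\mathbb R\to[0,1]$ is smooth. It equals $1$ for $z\le1/2$ and $0$ for $z\ge1$.

The maps $\psi$ and $\varrho$ and their first two derivatives are bounded independently of the dimension, and $\|D\varrho_q\|\le1$. For $\|u\|\le3$ and $\eta<1$,
$$\|\nabla H(v)-D\varrho_q(v)^\top u\|\le\eta\quad\Longrightarrow\quad\|v\|<4\ \text{ and }\ \|v-u\|\le\eta.\tag{6}$$
Indeed, the hypothesis gives $\|\operatorname{clip}_4v\|<4$, so $\nabla H(v)=v$ and $D\varrho_q(v)=I$. The same implication holds for $\varrho$.

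### THE HARD LANDSCAPE

A *cell* is a pair $(j,o)\in[J]\times\{1,2\}$. It has a register $y\in\mathbb R^k$ and a flag $z\in\mathbb R$. All cells share a selector $v\in\mathbb R^k$ and workspaces $w_1,w_2\in\mathbb R^m$. The parameters of a cell are:

- a key $u\in\mathbb R^m$ and labels $a_1,\dots,a_K\in\mathbb R^k$;
- labels $a'_1,\dots,a'_K\in\mathbb R^k$ and candidate keys $u'_{l,t}\in\mathbb R^m$, for $l\in[K]$ and $t\in[M]$.

We omit cell indices when they are clear.

Fix $e_1,\dots,e_J\in\mathbb R^k$ of norm at most $2$ and mutual distance at least $1$. They exist by a volume argument when $2^k\ge J$. Let
$$g_j=\omega(z_{j1})\omega(z_{j2}),\qquad \bar e=\sum_je_j\,g_j\prod_{i<j}(1-g_i).$$
Thus $\bar e$ points to the first stage in which both flags are low. For a small $\lambda>0$, define $F=F_{\rm pub}+F_{\rm key}+F_{\rm I}+F_{\rm II}$ by

$$\begin{aligned}
F_{\rm pub}&=\sum_{j,o}\big[\tfrac32\sigma(z)+H((z-1)_+)+\lambda^3(H(y)-z)\big]+\lambda\big[H(v)-\langle\bar e,\varrho(v)\rangle\big]+\lambda^2\sum_oH(w_o),\\
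F_{\rm key}&=-\lambda^2\sum_{j,o}\psi(v-e_j)\langle u,\varrho_q(w_o)\rangle,\\
F_{\rm I}&=-\sum_{j,o}\sigma(z)\sum_h\psi(y-a_h),\\
F_{\rm II}&=-\sum_{j,o}\Big[\sigma(z)\sum_l\psi(y-a'_l)+\lambda^3\psi(v-e_j)\sum_{l,t}\psi(w_o-u'_{l,t})\langle a'_l,\varrho(y)\rangle\Big].
\end{aligned}$$

The parameters are *regular* if the following hold in every cell:

- All vectors have norm at most $3$.
- One pair of labels coincides, $a_h=a'_l=:y^*$, and all other pairs of labels are at distance at least $1$.
- The candidate keys are at mutual distance at least $1$.

A cell is *linked* if $\|u-u'_{l,t}\|\le1/16$ for this $l$ and some $t$.

**Lemma 4 (Size and smoothness).** *For regular parameters, $F(0)-\inf F=\mathcal O(J)$. Each of $F_{\rm pub},F_{\rm I},F_{\rm II}$ is $\mathcal O(1)$-smooth and has gradient norm $\mathcal O(\sqrt J)$. Moving all labels and candidate keys by at most $2\nu\le1/8$ preserves these bounds and changes values and gradients by $\mathcal O(\nu J)$.*

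*Proof.* We first show that $\bar e$ has bounded first and second derivatives in the flags. For a unit vector $\xi$, the function $\Phi=\langle\xi,\bar e\rangle$ is multilinear in $(g_j)$, with
$$|\partial_{g_j}\Phi|\le4\prod_{l<j}(1-g_l),\qquad|\partial_{g_i}\partial_{g_j}\Phi|\le4\prod_{l<j,\,l\ne i}(1-g_l)\quad(i<j).$$
The $g_j$ depend on disjoint variables. Each is nonnegative with bounded Hessian, so $\|\nabla g_j\|^2\lesssim g_j$. Hence
$$\|\nabla\Phi\|^2\lesssim\sum_jg_j\prod_{l<j}(1-g_l)\le1.$$
The diagonal blocks of $\nabla^2\Phi$ are bounded. The remaining part has squared Frobenius norm at most a constant times
$$\sum_{i<j}g_ig_j\prod_{l<j,\,l\ne i}(1-g_l)\le1.$$
The two sums are at most one because they are the probabilities of at least one and at least two successes in independent trials.

Every other term under consideration is either a sum over disjoint variables or is multiplied by $\psi(v-e_j)$, which is nonzero for at most one $j$. Within each list, at most one bump is active at any point, both before and after the perturbation. This proves the derivative and perturbation bounds.

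Finally, $F(0)=0$, and each cell contributes at least $-\mathcal O(1)$. The selector term is bounded below. So are the workspace terms, because $\|\varrho_q(w)\|\le\|w\|$ and $H(w)-3\|w\|\ge-8$. $\square$

**Lemma 5 (Stationary points display labels).** *Let $\lambda$ be a sufficiently small universal constant. Suppose the parameters are regular and every stage has a linked cell. Then, wherever $\|\nabla F\|\le\lambda^4$, every stage has a cell with $\|y-y^*\|<1/4$.*

*Proof.* Hidden constants in this proof do not depend on $\lambda$. For a cell, put $R(y)=\sum_h\psi(y-a_h)+\sum_l\psi(y-a'_l)$. Then $R=2\psi(y-y^*)$ when $\|y-y^*\|<1/4$, and $R\le1$ elsewhere.

*Step 1: shared variables.* We have
$$\nabla_{w_o}F=\lambda^2\Big[\nabla H(w_o)-D\varrho_q(w_o)^\top\sum_j\psi(v-e_j)u_{jo}\Big]+\mathcal O(\lambda^3).$$
By (6), $\|w_o\|<4$. Consequently $\nabla_vF=\lambda[\nabla H(v)-D\varrho(v)^\top\bar e]+\mathcal O(\lambda^2)$. Applying (6) to both equations gives
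$$w_o=\sum_j\psi(v-e_j)u_{jo}+\mathcal O(\lambda),\qquad v=\bar e+\mathcal O(\lambda).\tag{7}$$

*Step 2: raised flags.* In any cell,
$$\partial_zF=\sigma'(z)(\tfrac32-R)+\min\{(z-1)_+,4\}+\mathcal O(\lambda),\qquad\nabla_yF=-\sigma(z)\nabla R+\mathcal O(\lambda^3).$$
If $z\ge1/2$ and $R\le5/4$, then $\partial_zF\ge1/4-\mathcal O(\lambda)$, which is impossible. So $z\ge1/2$ implies $\|y-y^*\|<1/4$.

If $z\in[1/2,1]$, the first equation forces $R=3/2+\mathcal O(\lambda)$. There $\|\nabla R\|$ is bounded below by a positive constant, which contradicts the second equation. Hence no flag lies in $[1/2,1]$.

*Step 3: every stage has a raised flag.* Suppose not, and let $j$ be the first stage with both flags below $1/2$. By Step 2, $\bar e=e_j$ in a neighborhood of the point. By (7), $\psi(v-e_j)=1$, and in a linked cell of this stage $\psi(w_o-u'_{l,t})=1$. For that cell, exactly,
$$\partial_zF=2z_+(\tfrac32-R)-\lambda^3,\qquad\nabla_yF=-z_+^2\nabla R+\lambda^3\big[\nabla H(y)-D\varrho(y)^\top y^*\big].$$
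The first equation forces $R<3/2$.

If $R\le5/4$, it also gives $z_+\le4\lambda^3$. Then (6) yields $y=y^*+\mathcal O(\lambda)$, so $R=2$, a contradiction.

If $5/4<R<3/2$, then $1/8<\|y-y^*\|<1/4$. Both terms of $\nabla_yF$ are nonnegative multiples of $y-y^*$, so $\|\nabla_yF\|\ge\lambda^3/8>\lambda^4$. This is again a contradiction. $\square$

### THE HARD DATASETS

Assume, for contradiction, that $N\epsilon^2<\Gamma_b/A_1$. With $\lambda$ fixed, we choose a large constant $A'$, then small constants $c$ and $c'$, and finally $A_1$.

**Scales.** Set
$$G=\frac{20\alpha}{\lambda^4},\qquad L=\frac{A'}\beta\max\Big\{\frac\alpha q,s_b\Big\},\qquad J=\lfloor cJ_b\rfloor,\qquad m=\Big\lfloor\frac{d_b}4\Big\rfloor,\qquad\mu^2=\frac{c'Jm}{N\epsilon^2}.$$
Then $\mu\le d/\epsilon$. Both $A:=\mu s_b/\alpha_b$ and $N\mu^2$ exceed any prescribed constant once $A_1$ is large. Put
$$n_0=\min\{\lceil\mu\rceil,n\},\qquad\pi_0=\min\{\mu,1\},\qquad\nu_0=\tfrac1{100}\min\{1,n/\mu\},\qquad\nu=c\nu_0/J.$$

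In dimension $k$, let $\mathsf N$ denote $\mathcal N(0,I/k)$, and define it likewise in dimension $m$. Chi-square tail bounds give a universal $c_1>0$ such that each of the following has probability at most $e^{-c_1\cdot\dim}$: a sample has norm above $2$, or two independent samples are within distance $1$.

Let $K=\lceil10^4A_2(Nn/\nu)^2\rceil$, with $A_2$ from Lemma 7. Then $\log K=\mathcal O(\Lambda)$. Let $k$ be a sufficiently large constant multiple of $\Lambda$, rounded up, and let $M=\lceil e^{c_1m/4}\rceil$. By (4), $\sqrt M\ge K$.

**Embedding.** Let $Lv$ be $k$ orthonormal coordinates of $x$ in block $1$. Let $\sqrt qL\,(y,z,w)$ be further orthonormal coordinates in block $b$. Condition (4) leaves room for all of them. For any differentiable function $\Phi$ of these variables,
$$\|\nabla_x(GL\Phi)\|_P=G\|\nabla\Phi\|,\qquad\|\nabla_x(GL\Phi)\|\lesssim\alpha_b\|\nabla\Phi\|.\tag{8}$$

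**Parameters.** Under the law $\mathbb P$, draw all parameters independently from $\mathsf N$, and then modify them in two steps.

1. *Match* every cell: choose $h$ and $l$ uniformly and overwrite $a_h:=a'_l$.
2. For each stage, choose $o_j\in\{1,2\}$ uniformly. *Link* the cell $(j,3-o_j)$: choose $t$ uniformly and overwrite $u:=u'_{l,t}$.

The cell $(j,o_j)$ is called *open*. Under the law $\mathbb P_j$, the open cell of stage $j$ is linked as well.

**Records.** Split the clients into groups I and II, of sizes $N_{\rm I}=\lceil N/2\rceil$ and $N_{\rm II}=\lfloor N/2\rfloor$. Each client has $n$ records. Below, every $\xi$ is a fresh sample from $\mathsf N$.

- A group II record holds a copy of every $a'_l$ and $u'_{l,t}$, each perturbed by $\nu\xi$. Its loss is $GL[F_{\rm pub}+\frac N{N_{\rm II}}F_{\rm II}]$, evaluated with these copies.
- A group I record holds such copies of every $a_h$, and one vector $\widetilde u$ per cell. Its loss is $GL[F_{\rm pub}+\frac N{N_{\rm I}}(F_{\rm I}+F_{\rm key})]$, evaluated with these copies and with $\widetilde u$ as the key.

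For the first $n_0$ records of each group I client,
$$\widetilde u=\frac n{n_0\pi_0}\,\chi\,(u+\nu_0\xi),$$
with one independent variable $\chi\sim{\rm Bernoulli}(\pi_0)$ per record. For its other records, $\widetilde u=0$.

**Lemma 6 (Validity).** *Under each $\mathbb P_j$, the following hold with probability at least $0.99$. The data form an instance, and the gradient bound in Theorem 3 holds if $p=\infty$. Wherever $\|\nabla f\|_P\le10\alpha$, every stage has a cell with $\|y-y^*\|<1/4$.*

*Proof.* Consider the event that all parameters and noise samples have norm at most $2$ and that the separations required for regularity hold. By a union bound, it fails with probability
$$\mathcal O(NnJK^2)\big(e^{-c_1k}+M^2e^{-c_1m}\big)\le0.005.$$
The number of records with $\chi=1$ is within $1\%$ of its mean with probability at least $0.995$. This is immediate if $\mu\ge1$. Otherwise it follows from Chebyshev's inequality, since $N\mu\ge N\mu^2$ is large. We work on these two events.

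*Landscape and gap.* In every cell, the average $\bar u$ of $\widetilde u$ over group I satisfies $\|\bar u-u\|\le1/16$. Since $F_{\rm key}$ is linear in the keys, $f/(GL)$ equals $F$ with keys $\bar u$, up to $\mathcal O(\nu J)\le\lambda^4/2$ in value and gradient. Equation (8) and Lemma 5 give the last claim. The gap is $\mathcal O(GLJ)=\mathcal O(A'cF_0)\le F_0$.

*Smoothness.* The terms other than the key term have smoothness $\mathcal O(\alpha/(qL))$ in $x$. In the coordinates $x_v=Lv$ and $x_{w_o}=\sqrt qLw_o$, the key term is a constant multiple of
$$\alpha_bL\sum_{j,o}\psi(x_v/L-e_j)\langle\widetilde u,\varrho(x_{w_o}/L)\rangle.$$
Its gradient is $\mathcal O(\alpha_b\max\|\widetilde u\|)$ and its Hessian is $\mathcal O(\alpha_b\max\|\widetilde u\|/L)$, with the maximum taken over cells. A client's average of $\widetilde u$ has norm at most $3/\pi_0$, and $\alpha_b/\pi_0\le\max\{\alpha/q,s_b\}$. So each $f_i$ is $\beta$-smooth when $A'$ is large.

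*Moments.* By (2), $C_b\le\varsigma n^{1/p}$ and $\min\{\alpha_b,C_b\}^{1/p}C_b^{1-1/p}\le\varsigma$. Also $\alpha_bn/\mu=C_b/A$. Within a client, the key gradients deviate from their mean by $\mathcal O(Q)$ in $L^p$, where $Q$ is as follows.

- If $\mu\le1$, at most one record carries keys, and $Q=\alpha_b(n/\mu)n^{-1/p}\le\varsigma/A$.
- If $1<\mu<n$, then $\alpha_b<C_b$, and $Q=\alpha_b(n/\mu)^{1-1/p}=\alpha_b^{1/p}(C_b/A)^{1-1/p}\le\varsigma/\sqrt A$.
- If $\mu\ge n$, records differ only through their noise, and $Q=\alpha_bn/\mu=C_b/A$. Here $Q\le\min\{\alpha_b,C_b\}$, so $Q\le\min\{\alpha_b,C_b\}^{1/p}(C_b/A)^{1-1/p}\le\varsigma/\sqrt A$.

In each case the noise in the lists adds $\mathcal O(\alpha_b\nu J)=\mathcal O(Q)$. Assumption 2 follows for large $A$.

For $p=\infty$, every per-record gradient has norm $\mathcal O(\alpha_b\sqrt J+Q)$. This is at most $\sqrt{\beta F_0}+\varsigma$, because $J\le c\beta F_0/\alpha_b^2$. $\square$

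### AUXILIARY LEMMAS

We use two classical Gaussian inequalities.

- *Hypercontractivity* (Nelson, 1973). If $X,X'$ are standard Gaussian vectors with coordinatewise correlation $\kappa\in[0,1]$, then $\mathbb E[\phi(X)\phi'(X')]\le\|\phi\|_{1+\kappa}\|\phi'\|_{1+\kappa}$.
- *Log-Sobolev inequality* (Gross, 1975). Under the standard Gaussian, $\mathbb E[\phi\log(\phi/\mathbb E\phi)]\le\frac12\mathbb E[\|\nabla\phi\|^2/\phi]$ for smooth positive $\phi$.

**Lemma 7 (A private transcript cannot overfit a long list).** *There is a universal $A_2$ with the following property. Let $\theta=(\theta_1,\dots,\theta_{K'})$ be i.i.d. from $\mathsf N$. Suppose that $n'\le Nn$ records each hold a copy of $\theta$ with independent perturbations $\nu\xi$, and that all other data are independent of $\theta$ and of these perturbations. If $L_0\ge1$ and*
$$K'\ge A_2L_0^2(Nn/\nu)^2,\tag{9}$$
*then every measurable family of functions $\phi_\pi$ with values in $[0,L_0]$ satisfies*
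$$\Pr\Big[\Big|\frac1{K'}\sum_l\phi_\Pi(\theta_l)-\int\phi_\Pi\,d\mathsf N\Big|>0.01\Big]\le0.01.$$

*Proof.* Let $Z=(Z_1,\dots,Z_{n'})$ be the copies. Given $\theta$, they are independent. Hence the laws of $\Pi$ given $(\theta,Z_{\le i})$ and given $(\theta,Z_{<i})$ are $(2\epsilon,4\delta)$-indistinguishable. Under the first law, their density ratio exceeds $2e^{2\epsilon}$ with probability at most $8\delta$. Since $2e^{2\epsilon}\le e^3$, multiplying the ratios gives
$$p(\Pi\mid Z)\le e^{3n'}p(\Pi\mid\theta)$$
except with probability $8n'\delta\le0.001$.

Fix $\pi$. The functions $\Phi(\theta)=p(\pi\mid\theta)/p(\pi)$ and $\Psi(Z)=p(\pi\mid Z)/p(\pi)$ have prior mean one. The average of the copies is sufficient for $\theta$ and has correlation $\kappa=(1+\nu^2/n')^{-1/2}$ with it. Put $a=1/(1+\kappa)$, so that
$$2a-1\ge(1-\kappa^2)/4\ge\nu^2/(8n').$$
Hypercontractivity and conditional Jensen give $\mathbb E[\Phi^a\Psi^a]\le1$.

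On the event $\{\Psi\le e^{3n'}\Phi,\ \Phi>e^{t_0}\}$ we have
$$\Psi\le\Phi^a\Psi^a\,e^{3n'-(2a-1)t_0}.$$
The posterior density of $(\theta,Z)$ with respect to the prior is $\Psi$. So for $t_0=8n'(3n'+7)/\nu^2$, this event has posterior probability at most $e^{-7}$. Altogether, $\Phi\le e^{t_0}$ except with probability $0.002$.

By Hoeffding's inequality under the prior, the probability that $\Phi\le e^{t_0}$ and the stated deviation both occur is at most $2\exp(t_0-2\cdot10^{-4}K'/L_0^2)$. This is below $0.008$ when $A_2$ is large. $\square$

**Lemma 8 (Planting).** *Suppose that group II holds a list $\theta$ as in Lemma 7, satisfying (9). Suppose that the data of group I are generated from a vector $X\sim\mathsf N$, and that the two groups otherwise use independent randomness. Under $\mathbb Q$, let $X$ be independent of $\theta$. Under $\mathbb Q^*$, let $X=\theta_l$ for a uniform $l$. Let $\varphi_\pi$ be the $\mathbb Q$-posterior density of $X$ with respect to $\mathsf N$. Then every event $\mathcal E$ about $(\Pi,X)$ satisfies*
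$$\mathbb Q^*(\mathcal E)\le\mathbb Q(\mathcal E)+\mathbb Q(\varphi_\Pi(X)>L_0)+0.02.$$

*Proof.* The product form gives $p(\pi\mid X,\theta)=p_{\rm I}(\pi;X)\,p_{\rm II}(\pi;\theta)$. Therefore
$$\varphi_\pi(X)=\frac{p_{\rm I}(\pi;X)}{\int p_{\rm I}(\pi;\cdot)\,d\mathsf N}=\frac{p(\pi\mid X,\theta)}{p_{\mathbb Q}(\pi\mid\theta)}.\tag{10}$$
Let $\phi_\pi(x)=\varphi_\pi(x)\mathbf 1\{\varphi_\pi(x)\le L_0,\ (\pi,x)\notin\mathcal E\}$. By (10),
$$\mathbb Q^*(\mathcal E^c)\ge\mathbb E_{\mathbb Q}\frac1{K'}\sum_l\phi_\Pi(\theta_l).$$
Since $\int\phi_\pi\,d\mathsf N\le1$, Lemma 7 bounds the right side below by
$$\mathbb E_{\mathbb Q}\int\phi_\Pi\,d\mathsf N-0.02=\mathbb Q\big(\mathcal E^c,\ \varphi_\Pi(X)\le L_0\big)-0.02.\qquad\square$$

**Lemma 9 (Information about the keys).** *Under $\mathbb P$, let $I_j$ be the mutual information between $\Pi$ and the open key of stage $j$, given all other parameters and indices. Then $\sum_jI_j=\mathcal O(c'+A_1^{-1/2})\,Jm$.*

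*Proof.* Regard the transcript density as a function of the standardized keys $\sqrt m\,u\in\mathbb R^{2Jm}$, with all lists fixed. For almost every $\pi$ it is a finite sum of Gaussian integrals of nonnegative functions, so it is smooth and can be differentiated under the integral. Apply the log-Sobolev inequality in each open key and integrate over $\pi$. This bounds $\sum_jI_j$ by half the expected trace of the Fisher information. We bound that trace for arbitrary fixed parameters.

*Splitting over clients.* A record that may carry keys has score $\chi\zeta/\nu_0$, where $\zeta\sim\mathcal N(0,I_{2Jm})$ is its standardized key noise. Let $S_i$ be the total score of client $i$. Put $\bar S_i(\Pi)=\mathbb E[S_i\mid\Pi]$ and $\mathcal I_i=\mathbb E\|\bar S_i\|^2$.

The datasets are independent, and the product form keeps them independent given $\Pi$. Thus $\mathbb E\langle\bar S_i,\bar S_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. The Fisher trace is therefore $\sum_i\mathcal I_i$.

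*One client.* We have
$$\mathcal I_i=\mathbb E\langle\bar S_i,S_i\rangle=\frac{\pi_0}{\nu_0}\sum_{n_0\text{ records}}\mathbb E[Y\mid\chi=1],\qquad Y=\langle\bar S_i(\Pi),\zeta\rangle.$$
Fix one of these records and condition on its $\chi=1$. Let $\Pi'$ be the transcript after replacing it by an independent, unconditioned copy. Then $Y'=\langle\bar S_i(\Pi'),\zeta\rangle$ is symmetric with second moment $\mathcal I_i$.

For $t>0$ we have $Y\le\min\{Y_+,t\}-\min\{Y_-,t\}+Y^2/t$. Applying replacement privacy to the two bounded terms gives
$$\mathbb E[Y\mid\chi=1]\le\sinh(2\epsilon)\sqrt{\mathcal I_i}+8\delta t+\mathbb E[Y^2\mid\chi=1]/t.$$
By Cauchy–Schwarz and Jensen,
$$\mathbb E[Y^2\mid\chi=1]\le\pi_0^{-1}\big(\mathbb E\|S_i\|^4\,\mathbb E\|\zeta\|^4\big)^{1/2}\lesssim\pi_0^{-1}(n_0Jm/\nu_0)^2.$$
Optimize $t$, and use $n_0\pi_0/\nu_0\lesssim\mu$ and $n_0/\nu_0\lesssim1+\mu$. This gives
$$\mathcal I_i\lesssim\epsilon\mu\sqrt{\mathcal I_i}+\sqrt\delta(1+\mu)^2Jm.$$
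Consequently,
$$\sum_i\mathcal I_i\lesssim N\epsilon^2\mu^2+\sqrt\delta\,N(1+\mu)^2Jm\lesssim(c'+A_1^{-1/2})Jm.\qquad\square$$

### PROOF OF THEOREM 3

Let $\mathcal E_j$ be the event that, in the output $\widehat x$, the register of cell $(j,o_j)$ is within $1/4$ of its label $y^*$.

**Step 1: the event is likely under $\mathbb P_j$.** By Lemma 6 and Markov's inequality, some cell of stage $j$ displays its label with probability at least $0.98$. Both cells of this stage are linked under $\mathbb P_j$, so $o_j$ is independent of the labels and the transcript. Hence $\mathbb P_j(\mathcal E_j)\ge0.49$ for every $j$.

**Step 2: the event is unlikely under $\mathbb P$.** Condition on all parameters and indices except the two label lists of the open cell and its indices $h,l$. Apply Lemma 8 with $X=a_h$, $\theta=(a'_l)_l$ and $L_0=100$. Here $\mathbb Q^*$ is the conditional law $\mathbb P$, and $\mathbb Q$ omits the matching of this cell.

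Under $\mathbb Q$, the index $h$ is independent of the lists and of $\Pi$. So Lemma 7, applied to the list $(a_h)_h$, shows that any sets $O_\pi$ satisfy
$$\mathbb Q(X\in O_\Pi)\le\sup_\pi\mathsf N(O_\pi)+0.02.$$
The set $\{\varphi_\pi>100\}$ has measure at most $0.01$. A ball of radius $1/4$ has measure at most $e^{-c_1k/2}\le0.01$, because two samples inside it are within distance $1$. Therefore
$$\mathbb P(\mathcal E_j)\le0.03+0.03+0.02=0.08.$$

**Step 3: linking one cell changes little.** By Lemma 9, some $j$ has $I_j=\mathcal O(c'+A_1^{-1/2})m$. Condition on all parameters and indices except the open key $u$ of this stage and the row $(u'_{l,t})_{t\le M}$ belonging to its matched label. This conditioning fixes $y^*$.

Apply Lemma 8 with $X=u$, with $\theta$ equal to that row, and with $L_0=M^{1/4}$. Condition (9) holds because $\sqrt M\ge K$. Now $\mathbb Q$ and $\mathbb Q^*$ are the conditional versions of $\mathbb P$ and $\mathbb P_j$.

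After averaging over the conditioning, (10) gives $\mathbb E\log\varphi_\Pi(u)=I_j$. The negative part of $\log\varphi_\Pi(u)$ has mean at most one. Markov's inequality then gives
$$\mathbb P\big(\varphi_\Pi(u)>M^{1/4}\big)\le\frac{4(I_j+1)}{\log M}\le0.01$$
when $c'$ is small and $A_1$ is large. Hence $\mathbb P_j(\mathcal E_j)\le0.08+0.01+0.02<0.49$, which contradicts Step 1. $\square$

## DIFFERENTIAL PRIVACY

**Lemma 10 (Sensitivity of centered trimming).** *Let $n>16$. For neighboring datasets, the quantities in (3) satisfy $|W-W'|\le4/n$. If $\max\{W,W'\}\ge1/4$, then $\|\widehat g-\widehat g'\|\le256C/n$.*

*Proof.* The empirical measures $\mu,\mu'$ have total variation distance at most $1/n$. So $|\omega-\omega'|\le2/n$ pointwise, and $\|\omega\mu-\omega'\mu'\|_1\le4/n$. This proves the first claim.

Suppose $W\ge1/4$, so that $W>4/n$. Then $W'>0$, and the two weighted measures share a support point $g_0$. Any two points with $\omega>0$ are centers of balls of radius $4C$ with $\mu$-mass above $1/2$, so they are within distance $8C$. The same holds for $\omega'$. Both supports therefore lie within $8C$ of $g_0$.

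The normalized measures differ in $L^1$ by at most $2(4/n)/W\le32/n$. Integrating $g-g_0$ against their difference proves the second claim. $\square$

### PROOF OF THE PRIVACY GUARANTEE

*Proof of Theorem 1.* Fix two neighboring collections that differ at client $i$, and serialize the messages of each round. We generate the transcript in three steps.

**Step 1: Gaussian messages.** Run the protocol without the tests of client $i$. On the first collection use $\widehat g_{i,b}$. On the second use the surrogate
$$\widehat g_{i,b}+\operatorname{clip}_{256s_b}(\widehat g'_{i,b}-\widehat g_{i,b}),$$
with both estimates evaluated at the current iterate. Given a common history, the means of $m_{i,b}^t$ differ by at most $\tau_{b,t}$, and all other messages have equal laws. By Lemma 1(a), the order-$\lambda$ divergence in either direction is at most
$$\sum_{b,t}\frac{\lambda\rho}{2BT_t}\le\lambda\rho.$$
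For the stated $\rho$, the two runs are $(\epsilon/2,\delta/2)$-indistinguishable.

**Step 2: the tests.** Run the tests of client $i$ on the iterates from Step 1, and report the first failure. There are at most $BT$ tests, each of sensitivity $4/n$ by Lemma 10. With unclipped Laplace noise, the report is $(\epsilon/2,0)$-DP by Lemma 1(b).

Clipping changes one of the noise variables with probability at most $2BTe^{-n\epsilon/256}\le\delta/6$. Since $1+e^{\epsilon/2}\le3$, the report is $(\epsilon/2,\delta/2)$-DP.

**Step 3: post-processing.** Cut the run at the first failure and insert $\bot$. A passed test implies that the corresponding $W$ is at least $1/4$. By Lemma 10, every retained surrogate thus equals the true trimmed mean. On both collections, the result has exactly the law of the TFCA transcript. Composing Steps 1 and 2 proves the theorem. $\square$
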